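# Learning t-Manifolds Beyond Frequency-Wise Independence: A Cut Formula for the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A t-manifold is a product of low-dimensional manifolds, one for each frequency of a transform, and its learning theory rests on this product structure. We determine what happens when the frequencies are coupled. A coupling is described by any finite family of linear views of the data, each confined to an unknown smooth manifold. We attach to it an integer $s$, the *cut dimension*: the largest number of degrees of freedom shared by a set of views whose removal leaves the data underdetermined. For every coupling with $s\ge1$, the minimax rate for recovering a $C^\beta$ patch from $n$ samples is $(\log n/n)^{\beta/s}$. We also give matching bounds under noise, a polynomial-time estimator, and Hausdorff guarantees for closed manifolds. The cut dimension can be far smaller than the dimension of every view. A nondegenerate intersection of a row-wise and a column-wise t-manifold of intrinsic dimension $p$ has dimension at most $p^2$. When it has this dimension, $s=1$, so it can be learned at the rate of a curve.

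## 1 Introduction

The t-product turns tensor computations into independent matrix computations, one for each frequency of a transform [12]. Wang, Qiu, Huang, Jin, Zhou and Zhao [20] carried this idea over to nonlinear data. Their *t-manifold* is, in the transform domain, a product of $c$ manifolds of dimension $p$. Its real dimension is $cp$, but it can be fitted one frequency at a time, at rates governed by $p$.

That theory leaves two matters open. First, it assumes *frequency-wise independence*, and its authors name cross-frequency coupling as a direction for future work. Second, their Bidirectional Tensor Representation (BTR) constrains an image along rows and columns at once. They observe empirical gains and attribute them to the resulting coupling, but their theorems do not cover it.

A coupled model can be described by saying which parts of the data are low-dimensional: single frequencies, bands, rows, columns or subtensors. We call these parts *views*. Fitting each view separately gives a rate governed by the view of largest dimension. It is natural to expect this to be optimal, since each view is an unknown smooth manifold. But overlapping views constrain one another, which raises two questions:

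- **Q1**: *How much freedom does a manifold retain when many overlapping views of it are low-dimensional?*
- **Q2**: *What is the optimal rate for learning it, and can coupling make this rate faster than that of each view alone?*

We answer both for arbitrary linear views.

- **Geometry.** We define the cut dimension $s$ by linear algebra on one tangent space. We prove that a coupled manifold is locally reproduced by averages of itself over sets of codimension at most $s$ (Section 2). Conversely, its flat model can be deformed by any small smooth function of $s$ variables. This answers **Q1**.
- **Learning theory.** We prove that the minimax rate is that of an $s$-dimensional problem, including the logarithmic factor, and that a polynomial-time estimator attains it (Section 3). This answers **Q2**.

Section 4 computes $s$ for bidirectional t-manifolds and for curved analogues of low tubal rank. The appendix contains related work and all proofs.

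## 2 Geometry of Coupled t-Manifolds

### 2.1 Preliminaries on Views and Coupling

**T-vectors.** Let $\mathbb K_c$ be the ring of tubes of length $c$ under the t-product of an orthogonal transform. We work in the transform domain and identify $\mathbb K_c^d$ with $(\mathbb R^d)^c=\mathbb R^D$. Throughout, $\beta\ge2$ is an integer and $0<m<D$.

**Definition 1** (Coupled t-Manifold)**.** A *coupling pattern* is a finite nonempty family $(\pi_a)_{a\in\mathcal A}$ of linear maps from $\mathbb R^D$ to Euclidean spaces, called *views*. An $m$-dimensional $C^\beta$ submanifold $\mathcal M\subset\mathbb R^D$ is a *coupled t-manifold* with view dimensions $(p_a)$ if $\dim\pi_a(T_x\mathcal M)=p_a$ for all $x\in\mathcal M$ and $a\in\mathcal A$.

By the constant rank theorem, each view maps small pieces of $\mathcal M$ onto $p_a$-dimensional manifolds. Nothing is assumed about the form of these manifolds. The t-manifolds of [20] have the $c$ frequency slices as views, with $p_a=p<d$ and $m=cp$.

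### 2.2 The Cut Dimension

Fix an $m$-dimensional subspace $T\subset\mathbb R^D$ and put $p_a=\dim\pi_aT$. View $a$ allows the velocities in $\pi_a^{-1}(\pi_aT)=T+\ker\pi_a$. It is blind to the tangent directions in $Z_a=T\cap\ker\pi_a$.

**Definition 2** (Cuts and Cut Dimension)**.** A set $I\subseteq\mathcal A$ is a *cut* if the remaining views fail to determine $T$:
$$\bigcap_{a\notin I}(T+\ker\pi_a)\ne T .$$
The empty intersection is $\mathbb R^D$, so $\mathcal A$ is a cut. The *cut dimension* is
$$s(T)=\max_{I\text{ a cut}}\Big(m-\dim\sum_{a\in I}Z_a\Big).\tag{1}$$

The quantity in parentheses counts the independent linear functions on $T$ that can be read from each view in $I$ separately.

**Proposition 1** (Effect of Redundancy)**.** *Let $p_{ab}=\dim(\pi_a,\pi_b)T$.*

*(i) If $\varnothing$ is a cut, then $s=m$. Otherwise $s\le\max_ap_a$.*

*(ii) If $\{a\}$ is a cut, then $s\ge p_a$.*

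*(iii) If no single view is a cut, then $s\le\max_{a\ne b}(p_a+p_b-p_{ab})$.*

For a t-manifold, (i) and (ii) give $s=p$. Part (iii) describes the opposite case. When every view is implied by the others, $s$ is bounded by the *overlaps* between views, however large the views are.

### 2.3 A Reproducing Formula

Let $N=T^\perp$, and let $\mathbb B_r$ be the closed ball of radius $r$ about the origin in $T$.

**Definition 3** (Coupled Patches)**.** The class $\mathcal F(T,\eta)$ consists of the $C^\beta$ maps $F:\mathbb B_4\to N$ whose derivatives of orders $0,\dots,\beta$ have norm at most $\eta$, and for which each map $x\mapsto\pi_a(x+F(x))$ has rank $p_a$ everywhere.

After magnification, every coupled t-manifold is such a graph over its tangent space. The rank conditions are nonlinear differential equations for $F$. We now turn them into an averaging identity.

**Splitting a view.** Let $R_a$ be the pseudoinverse of $\pi_a|_T$. Put $Q_a=R_a\pi_a|_N$ and $B_a=\pi_a|_N-\pi_aQ_a$. For $x\in T$ and $y\in N$,
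$$\pi_a(x+y)=\pi_a(x+Q_ay)+B_ay,\tag{2}$$
where the first term lies in $\pi_aT$ and the second is orthogonal to $\pi_aT$. Hence $\ker B_a=N\cap(T+\ker\pi_a)$. If $I$ is not a cut, the maps $B_a$ with $a\notin I$ are jointly injective. We can therefore fix linear maps $L_{I,a}$ with
$$\sum_{a\notin I}L_{I,a}B_a=\mathrm{id}_N.\tag{3}$$

**Words.** Let $\Omega$ be the set of sequences $\omega=(a_1,\dots,a_l)$ of distinct views that form a cut, while no shorter initial segment does. Define
$$A_\omega=(L_{\varnothing,a_1}B_{a_1})(L_{\{a_1\},a_2}B_{a_2})\cdots(L_{\{a_1,\dots,a_{l-1}\},a_l}B_{a_l}).$$
If $\varnothing$ is a cut, $\Omega$ consists of the empty word and $A_\omega=\mathrm{id}_N$.

**Walks.** Let $G:T\to N$ have a small Lipschitz constant. For $z\in Z_a$, the *$G$-step* from $x$ is the unique solution $x'$ of
$$x'+Q_aG(x')=x+Q_aG(x)+z.\tag{4}$$
Let $\Gamma^G_\omega(x,\mathbf z)$ be the endpoint of successive steps $z_1\in Z_{a_1},\dots,z_l\in Z_{a_l}$ from $x$. In a walk of *step size $r$*, the $z_i$ are independent and uniform on the balls of radius $r$ in these spaces.

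**Theorem 1** (Reproducing Formula)**.** *There are $\eta_1,C>0$, depending only on the pattern and $T$, with the following property. Let $\eta\le\eta_1$ and $F\in\mathcal F(T,\eta)$. Let $G$ be $2\eta$-Lipschitz, with $|F-G|\le\delta$ on $\mathbb B_\varrho$ for some $\varrho\le3$. For step size $r$ and $|x|\le\varrho-2|\mathcal A|r$,*
$$\Big|F(x)-\sum_{\omega\in\Omega}A_\omega\,\mathbb E\,F\big(\Gamma^G_\omega(x,\mathbf z)\big)\Big|\le C\eta\delta.\tag{5}$$
*Each $\Gamma_\omega^G$ is $C$-Lipschitz in $(x,\mathbf z)$ and moves $x$ by at most $2|\mathcal A|r$. Moreover, for all $x'\in T$ and $b>0$,*
$$\mathbb P\big(|\Gamma^G_\omega(x,\mathbf z)-x'|\le b\big)\le C(b/r)^{m-s(T)}.\tag{6}$$

With $G=F$, formula (5) is exact, and (6) says that each average is spread over at least $m-s$ dimensions. Samples far from $x$ therefore carry information about $F(x)$. The exact averages depend on the unknown $F$, but (5) shows that using an estimate instead costs only a small fraction of its error. This makes iteration possible.

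## 3 Learning Theory on Coupled t-Manifolds

### 3.1 The Minimax Rate for Every Coupling Pattern

We observe $n$ independent points $x_i+F(x_i)+\xi_i$, with $F\in\mathcal F(T,\eta)$. The $x_i$ have an unknown density $\rho$ on $\mathbb B_4$ with $|\nabla\log\rho|\le\eta$. For small $\eta$ this includes the uniform distribution on the graph. The noise is independent of $x_i$ and is of one of two kinds:

- *normal noise:* $\xi_i\sim\mathcal N(0,\sigma^2I_N)$;
- *isotropic noise*, as in [20]: $\xi_i\sim\mathcal N(0,\sigma^2I_D)$.

The pattern and $T,\beta,\eta,\sigma$ are known, and $\sigma=0$ is allowed. Put
$$\psi_s=\Big(\frac{\log n}{n}\Big)^{\beta/s}+\Big(\frac{\sigma^2\log n}{n}\Big)^{\beta/(2\beta+s)}.$$

**Theorem 2** (Cut Formula for the Minimax Rate)**.** *Fix any coupling pattern and any $T$ with $s=s(T)\ge1$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, there are $C,\kappa,\sigma_0>0$ for which the following hold for all large $n$, uniformly in $\sigma\in[0,1]$.*

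*(I) (Upper bound) Under normal noise, an estimator computable with polynomially many arithmetic operations in $n$ satisfies, for every $F$ and $\rho$,*
$$\sup_{\mathbb B_1}|\widehat F-F|\le C\psi_s$$
*with probability at least $1-1/n$. Under isotropic noise with $\sigma\le\sigma_0$, the same holds with the bound $C(\psi_s+\sigma^2)$.*

*(II) (Lower bound) Under either kind of noise and uniform $\rho$, every estimator satisfies $\sup_{\mathbb B_1}|\widehat F-F|\ge\kappa\psi_s$ with probability at least $1/2$ for some $F\in\mathcal F(T,\eta)$.*

*If $s(T)=0$, part (I) holds with any positive number in place of $s$.*

Thus $\psi_s$ is the exact minimax rate without noise, under normal noise, and under isotropic noise when $\sigma^2\lesssim\psi_s$. The dimensions of the manifold and of its views affect the exponent only through (1).

**Remark 1** (Function learning)**.** Take $T$ as an input space, $N$ as an output space, and $\pi_a(x,y)=(U_ax,O_ay)$. The rank condition says that $O_aF$ depends only on $U_ax$, and normal noise is regression noise. Theorem 2 then gives the sup-norm regression rate for any prescribed dependence between inputs and outputs. The $\mathbb K$-smooth functions of [20], written in a chart, are the case in which $U_a$ and $O_a$ select frequency $a$. There $s=p$.

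### 3.2 Fitting Closed Manifolds

**Assumption 1** (Modeling Assumptions)**.** $\mathcal M$ is a compact $m$-dimensional submanifold without boundary. For known $\tau,L,\mathcal T$:

(A1) *Regularity:* For each $x\in\mathcal M$, consider the cylinder of tangential and normal radius $\tau$ about $x$. The part of $\mathcal M$ inside it is a graph over the tangent ball, with derivatives up to order $\beta$ bounded by $L$.

(A2) *Coupling:* All tangent spaces lie in a compact set $\mathcal T$ of $m$-planes on which each $\dim\pi_aT$ is constant.

(A3) *Sampling:* Points are drawn from a density $f$ on $\mathcal M$ with $f\ge1/L$ and $|\nabla\log f|\le L$. They are observed with isotropic noise.

For $\beta=2$, (A1) follows from a lower bound on the reach. Condition (A3) holds for uniform sampling when the volume is at most $L$.

**Theorem 3** (Coupled t-Manifold Fitting)**.** *Under Assumption 1, let $s\ge1$ satisfy $s(T)\le s$ for all $T\in\mathcal T$. For $\sigma\le\sigma_0$ and $n\ge n_0$, a polynomial-time estimator returns a finite union $\widehat{\mathcal M}$ of smooth patches such that, with probability at least $1-1/n$,*
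$$d_H(\widehat{\mathcal M},\mathcal M)\le C(\psi_s+\sigma^2).$$
*Here $d_H$ is the Hausdorff distance, and $C,\sigma_0,n_0$ depend only on the pattern and $\mathcal T,\beta,\tau,L$.*

For $\beta=2$, error $O(\sigma^2)$ is reached with $n\asymp\sigma^{-(s+2)}\log(1/\sigma)$ samples. In comparison, [20, Theorem 2] obtains error $O(\sigma^2\log(1/\sigma))$ from $\tilde O(\sigma^{-(p+3)})$ samples under frequency-wise independence. The main change is that $s$ replaces $p$.

## 4 Modeling Implications of Coupling

**Example: Bidirectional t-manifolds.** Transform an $H\times W$ image along both axes. It lies on a row-wise and a column-wise t-manifold exactly when each transformed row and each transformed column lies on its own $p$-dimensional manifold. This is the nonlinear form of the BTR constraint, and its views are the rows and columns.

Call a $p$-dimensional subspace *nondegenerate* if none of its nonzero vectors has $p$ zero coordinates. Generic subspaces are nondegenerate.

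**Proposition 2** (Bidirectional Coupling)**.** *Let $2\le p<\min(H,W)$. Assign a nondegenerate $p$-dimensional subspace to each row and each column. Let $T$ be the space of arrays whose rows and columns lie in their assigned subspaces. Then $\dim T\le p^2$. If $\dim T=p^2$, then $s(T)=1$.*

Either t-manifold alone has noiseless rate $(\log n/n)^{\beta/p}$. Their intersection, when it has the maximal dimension $p^2$, has rate $(\log n/n)^\beta$. The second direction removes $p$ from the exponent altogether.

Closed examples exist with two-channel pixels. Take
$$X_{ij}=\gamma_{ij}(u_i^\top\Theta v_j),\qquad\Theta\in(\mathbb R/\mathbb Z)^{p\times p},\tag{7}$$
where the $\gamma_{ij}:\mathbb R/\mathbb Z\to\mathbb R^2$ are arbitrary smooth embeddings. Each of the lists $(u_i)$ and $(v_j)$ in $\mathbb Z^p$ starts with the standard basis, and any $p$ of its vectors are independent. These $p^2$-dimensional tori have $s=1$ everywhere. The term $\psi_1$ in Theorem 3 is optimal for them (Appendix E).

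**Example: Curved low tubal rank.** In an $H\times W\times c$ tensor of tubal rank $r$, every block of $(r+1)\times(r+1)$ tubes satisfies $c$ determinantal equations, one per frequency. Allow instead $c$ unknown smooth equations, which may differ from block to block and may mix frequencies. We ask only that the solutions still form a manifold of the same dimension, close to the determinantal one.

**Proposition 3** (Coupling Through Subtensors)**.** *Let $r\ge1$ and $H,W\ge r+2$, and take these blocks as views. Let $T$ be the tangent space to the tensors of tubal rank $r$ at a point with frequency slices $U_kV_k^\top$. Assume that any $r$ rows of each factor $U_k\in\mathbb R^{H\times r}$ and $V_k\in\mathbb R^{W\times r}$ are independent. Then $s(T)=c$.*

The exponent is thus that of a single tube, whatever the rank and the size of the tensor.

Table 1: The noiseless minimax rate is $(\log n/n)^{\beta/s}$.

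| Model | Dimension $m$ | View dimension | Cut dimension $s$ |
|---|---|---|---|
| Unstructured manifold | $m$ | $m$ | $m$ |
| t-manifold | $cp$ | $p$ | $p$ |
| Bidirectional (Proposition 2) | $p^2$ | $p$ | $1$ |
| Curved tubal rank $r$ (Proposition 3) | $cr(H+W-r)$ | $c(r^2+2r)$ | $c$ |

## 5 Concluding Remarks

For every linear coupling pattern, one integer computed from a tangent space fixes the local minimax rate. Redundant constraints can push this integer below the dimension of every view. This gives a provable statistical benefit of bidirectional modeling.

**Limitations and future work.**

- **Constants.** They depend on the pattern and on $T$, and may grow quickly with $D$. The running time is polynomial for a fixed pattern.
- **Range of optimality.** The general lower bound is for patches, and global topology could make a particular class of closed manifolds easier. We do not claim that the term $\sigma^2$ is optimal when it dominates.
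- **Known structure.** The views and their dimensions are given. Adapting to an unknown pattern remains open.

## A Related Work

**Manifold estimation.** For an unstructured $m$-manifold, the noiseless rate is $(\log n/n)^{2/m}$ in the $C^2$ case [7, 11, 5]. It is $n^{-\beta/m}$ up to logarithms in the $C^\beta$ case [1]. Fitting under Gaussian noise is studied in [6, 21]. Recent work reaches error $O(\sigma^2)$ [14] and proves minimax optimality in a critical noise regime [15]. These results can be applied to $\mathcal M$ or to its views, and their sample requirements then depend on $m$ or on $\max_ap_a$. We claim no novelty for the rates in the first two rows of Table 1. To our knowledge, the general formula (1) and the resulting rates for $s<\max_ap_a$ are new.

**Structured nonparametrics.** Additive and compositional models avoid the curse of dimensionality [17, 9, 16], as do graphical density models [19]. There a decomposition into simpler functions is built into the model. We assume only the dimensions of the views.

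**Functional equations.** The maximal bidirectional case is closely related to the generalized bisymmetry equation. Under solvability hypotheses, its solutions are built from a group operation and functions of one variable [2], in agreement with $s=1$. Our proofs use no such normal form.

**Techniques.** The cut dimension is modeled on the characteristic variety of an overdetermined differential system, which counts the variables in its free functions in the analytic theory [4]. Integrating a functional equation over its free variables is a classical device [10], related to self-correction [3]. Estimating successive residuals from fresh samples comes from the golfing scheme [8] and multilevel Monte Carlo approximation [13]. Once the deformations are constructed, the lower bound uses standard arguments [18, 11].

## B Proof of Theorem 1

**Steps.** Choose $\eta_1$ with $2\eta_1\|Q_a\|\le1/2$ for all $a$. By the contraction principle, (4) has a unique solution, and $|x'-x|\le2|z|$. Changing the inputs by $\Delta x$ and $\Delta z$ changes $x'$ by at most $3|\Delta x|+2|\Delta z|$. This proves the Lipschitz and displacement claims. The same applies to $F$, extended to $T$ by radial projection onto $\mathbb B_4$.

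**Exact invariance.** Put $\Phi_a(x)=x+Q_aF(x)$. Its derivative is invertible, so $\pi_a\nabla\Phi_a$ has rank $p_a$. By the orthogonal splitting (2),
$$\ker\nabla\big[\pi_a(x+F(x))\big]=\ker(\pi_a\nabla\Phi_a)\cap\ker(B_a\nabla F).$$
The left side has dimension $m-p_a$ by hypothesis, and so does $\ker(\pi_a\nabla\Phi_a)$. Hence $\ker(\pi_a\nabla\Phi_a)\subseteq\ker(B_a\nabla F)$.

Let $z\in Z_a$ and $|x|+2|z|\le\varrho$. The curve $t\mapsto\Phi_a^{-1}(\Phi_a(x)+tz)$, $0\le t\le1$, stays in $\mathbb B_\varrho$. Along it $\pi_a\Phi_a$ is constant, so $B_aF$ is constant too. Its endpoint $x''$ thus satisfies $B_aF(x'')=B_aF(x)$.

**Approximate invariance.** Let $x'$ be the $G$-step with the same $x$ and $z$. Then
$$\Phi_a(x')-\Phi_a(x'')=Q_a\big[(F-G)(x')-(F-G)(x)\big],$$
so $|x'-x''|\le4\|Q_a\|\delta$. Since $F$ is $\eta$-Lipschitz,
$$|B_aF(x')-B_aF(x)|\le C\eta\delta.\tag{8}$$

**Expansion.** Let $\nu$ be a word whose set of views $I$ is not a cut. Define $A_\nu$ and the endpoint $x_\nu$ of its walk as before. By (3) and (8),
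$$A_\nu\,\mathbb EF(x_\nu)=\sum_{a\notin I}A_\nu L_{I,a}\,\mathbb EB_aF(x_\nu)=\sum_{a\notin I}A_{\nu a}\,\mathbb EF(x_{\nu a})+O(\eta\delta).$$
Start from the empty word and expand every term whose word is not yet a cut. Each expansion adds a new view, and $\mathcal A$ is a cut. The process therefore ends with exactly the words of $\Omega$, which proves (5).

**Spreading.** Fix $\omega\in\Omega$, with intermediate points $x_0=x,x_1,\dots,x_l$. Summing (4) gives
$$\Gamma_\omega^G(x,\mathbf z)=x+\sum_iz_i-\sum_iQ_{a_i}\big(G(x_i)-G(x_{i-1})\big).$$
The last sum is $C\eta$-Lipschitz in $\mathbf z$. Since $\omega$ forms a cut, the linear map $\mathbf z\mapsto\sum_iz_i$ has rank $k\ge m-s(T)$. Let $E$ be the orthogonal complement of its kernel.

For small $\eta_1$, we get $|\Gamma_\omega^G(x,\mathbf z)-\Gamma_\omega^G(x,\mathbf z')|\ge|\mathbf z-\mathbf z'|/C$ whenever $\mathbf z-\mathbf z'\in E$. So the event in (6) meets each translate of $E$ in a set of diameter at most $Cb$. By Fubini's theorem its probability is at most $\min\{1,C(b/r)^k\}$, which gives (6). ∎

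## C Proofs of the Upper Bounds

### C.1 The Estimator

We first treat a regression problem. Let $(X_i,Y_i)\in\mathbb B_3\times N$ be i.i.d., let $X$ have density $q$, and put $e=Y-F(X)$. Assume
$$\big||\mathbb B_3|q-1\big|\le8\eta,\qquad\big|\mathbb E[e\mid X]\big|\le C_0\varepsilon,\qquad\mathbb E\big[\exp(|e|/\sigma)\mid X\big]\le C_0.\tag{9}$$
For $\sigma=0$, the last condition means $e=0$.

**Lemma 1.** *There is $\eta_0>0$, depending only on the pattern, $T$ and $\beta$, with the following property. Let $\eta\le\eta_0$ and $F\in\mathcal F(T,\eta)$, and let $s>0$ satisfy $s\ge s(T)$. Under (9), for large $n$, a polynomial-time estimator satisfies*
$$\sup_{\mathbb B_1}|\widehat F-F|\le C'(\psi_s+\varepsilon)$$
*with probability at least $1-n^{-2}$.*

*Proof.* We use a small constant $\theta\le1/8$ and a large constant $\Lambda\ge1$, and set $\eta_0=\min(\eta_1,\theta^3)$. Constants $C$ depend only on the pattern, $T$ and $\beta$. Constants $C'$ may also depend on $\theta,\eta,s,C_0$. Within the proof, neither depends on $\Lambda$.

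**Parameters.** Put $h_j=2^{-j}$ and $\delta_j=\eta h_j^\beta$. Let $J$ be the largest integer with $\delta_J\ge\Lambda(\psi_s+\varepsilon)$. If $J\le0$, the estimator $0$ suffices. Otherwise, for $0\le j<J$, set
$$r_j=\frac{1}{8|\mathcal A|(J-j)^2},\qquad b_j=\theta^3h_j,\qquad\varrho_{j+1}=\varrho_j-2|\mathcal A|r_j-2\theta h_j,$$
with $\varrho_0=3$. Then $\varrho_J\ge2$. Split the sample into disjoint batches of sizes
$$n_j=\big\lfloor(2^{s/2}-1)\,2^{-(J-j)s/2}\,n\big\rfloor .$$

Write $t=h_J^{-s}\log n/n$. The choice of $J$ gives
$$t\le\Lambda^{-s/\beta},\qquad\sigma\sqrt t\le\delta_J/\Lambda,\qquad\varepsilon\le\delta_J/\Lambda.\tag{10}$$
In particular $h_J\ge n^{-1/s}$, $J=O(\log n)$, and every batch is nonempty for large $n$.

**Update.** Fix smooth functions $\varphi$ and $\chi$ supported in $\mathbb B_1$, each with integral $1$. Take $\varphi\ge0$, and let the moments of $\chi$ of orders $1,\dots,\beta-1$ vanish. Write $\varphi_b=b^{-m}\varphi(\cdot/b)$, and likewise for $\chi$.

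Start with $G_0=0$. Given $G_j$ on $\mathbb B_{\varrho_j}$, extend it to $T$ by radial projection. Let $\Gamma_\omega=\Gamma_\omega^{G_j}(x,\mathbf z)$ with step size $r_j$, and define
$$k_\omega(x,x')=\mathbb E_{\mathbf z}\,\varphi_{b_j}(x'-\Gamma_\omega),$$
$$\widetilde G(x)=\sum_{\omega\in\Omega}A_\omega\Big[\mathbb E_{\mathbf z}G_j(\Gamma_\omega)+\frac{|\mathbb B_3|}{n_j}\sum_{i\in\text{batch }j}k_\omega(x,X_i)\big(Y_i-G_j(X_i)\big)\Big],\tag{11}$$
$$G_{j+1}=\chi_{\theta h_j}*\widetilde G\quad\text{on }\mathbb B_{\varrho_{j+1}},$$
where $*$ is convolution. The output is $\widehat F=G_J$.

We show by induction that, on $\mathbb B_{\varrho_j}$,
$$|F-G_j|\le\delta_j,\qquad\operatorname{Lip}(F-G_j)\le\delta_j/h_j.\tag{12}$$
This holds for $j=0$. Assume it for $j$, condition on the earlier batches, and put $u=F-G_j$. Then $G_j$ is $2\eta$-Lipschitz, so Theorem 1 applies.

Let $|x|\le\varrho_{j+1}+\theta h_j$. The function $k_\omega(x,\cdot)$ is a probability density supported in $\mathbb B_{\varrho_j}$. By (6), it is bounded by $K_j=Cb_j^{-s}r_j^{-m}$. Moreover,
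$$\frac{K_j\log n}{n_j}\le C'(J-j)^{2m}\,2^{-(J-j)s/2}\,t\le C't.\tag{13}$$

**Bias.** By (9), the empirical term in (11) has mean
$$\int k_\omega(x,x')u(x')\,dx'$$
up to an error of $8\eta\delta_j+C'\varepsilon$. This integral differs from $\mathbb E_{\mathbf z}u(\Gamma_\omega)$ by at most $b_j\operatorname{Lip}(u)\le\theta^3\delta_j$. Add $\mathbb E_{\mathbf z}G_j(\Gamma_\omega)$ and apply (5) to get
$$|\mathbb E\widetilde G(x)-F(x)|\le C\theta^3\delta_j+C'\varepsilon.$$

**Fluctuation.** Let $\zeta=|\mathbb B_3|k_\omega(x,X)(u(X)+e)$. By (9), for each integer $l\ge2$,
$$\mathbb E|\zeta|^l\le l!\,K_j^{l-1}\big(C'(\delta_j+\sigma)\big)^l.$$
Apply Bernstein's inequality to each coordinate, and take a union bound over a net of values of $x$ with mesh $n^{-C'}$. By (13) and $t\le1$, with probability at least $1-n^{-3}$,
$$|\widetilde G(x)-\mathbb E\widetilde G(x)|\le C'(\delta_j+\sigma)\sqrt t\tag{14}$$
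on the net.

The kernels are $Cb_j^{-m-1}$-Lipschitz in $x$, which is polynomial in $n$. Also $\max_i|e_i|\le C'\sigma\log n$ with probability at least $1-n^{-3}$. For a fine enough net, (14) therefore extends to all $x$ in the ball.

Now use (10). Taking $\theta$ small and then $\Lambda$ large gives
$$|\widetilde G-F|\le C\theta^3\delta_j\le\theta^2\delta_j\quad\text{on }\mathbb B_{\varrho_{j+1}+\theta h_j}.\tag{15}$$

**Smoothing.** Taylor's theorem and the moment conditions give $|\chi_b*F-F|\le C\eta b^\beta$ and $\|\nabla(\chi_b*F-F)\|\le C\eta b^{\beta-1}$. Take $b=\theta h_j$ and combine these with (15). On $\mathbb B_{\varrho_{j+1}}$,
$$|G_{j+1}-F|\le C(\theta^2+\theta^\beta)\delta_j,\qquad\|\nabla(G_{j+1}-F)\|\le C(\theta+\theta^{\beta-1})\delta_j/h_j.$$
Since $\beta\ge2$, a small enough $\theta$ gives (12) for $j+1$. A union bound over the $O(\log n)$ stages yields
$$\sup_{\mathbb B_1}|G_J-F|\le\delta_J<2^\beta\Lambda(\psi_s+\varepsilon).$$

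**Running time.** Bound (15) tolerates an extra error $\theta^3\delta_j\ge n^{-C'}$. We may thus store $\widetilde G$ as a piecewise constant function on a grid of polynomial size. Each grid value requires integrals of Lipschitz functions in bounded dimension and solutions of the contraction (4), all to inverse polynomial accuracy. Quadrature and fixed-point iteration compute these in polynomial time. ∎

### C.2 Reduction to Regression

**Lemma 2.** *Let $F\in\mathcal F(T,\eta)$ with $\eta\le\eta_0$. Suppose a distribution puts mass at least $\kappa_0>0$ on the graph of $F$, with density $\rho$ in the $T$-coordinate satisfying $|\nabla\log\rho|\le\eta$. Suppose its remaining mass lies outside $\mathbb B_4\times\{|y|\le2\}$. Add isotropic noise and keep the observations $(X,Y)$ in $\mathbb B_3\times\{|y|\le1\}$. For small $\sigma$, the kept pairs satisfy (9) with $\varepsilon=\sigma^2$.*

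*Proof.* The case $\sigma=0$ is immediate, so let $\sigma>0$ and let $g_\sigma$ be the noise density. Fix $X\in\mathbb B_3$. We integrate the three functions $w(e)=1$, $e$ and $\exp(|e|/\sigma)$ over $|Y|\le1$ against the joint density.

Observations with $|\xi|>1/2$ have joint density at most $(2\pi\sigma^2)^{-D/2}\exp(-1/(8\sigma^2))$, and kept ones have $|e|\le2$. They contribute $O(\sigma^2)$ to each integral.

An observation with $|\xi|\le1/2$ and $X\in\mathbb B_3$ is kept exactly when it comes from the graph. These observations contribute
$$\int_{|\xi|\le1/2}w(e)\,\rho(X-\xi_T)\,g_\sigma(\xi)\,d\xi,\qquad e=F(X-\xi_T)-F(X)+\xi_N.$$
Here $\rho(X-\xi_T)=\rho(X)(1+O(|\xi|))$ and $|e|\le2|\xi|$. Also $e=\xi_N-\nabla F(X)\xi_T+O(|\xi|^2)$, and the linear part integrates to zero against $g_\sigma$ by symmetry.

The three integrals are therefore $\rho(X)(1+O(\sigma))$, $O(\sigma^2)$ and $O(1)$. Finally, $\rho$ is bounded below, and $\log\rho$ varies by at most $6\eta$ on $\mathbb B_3$. Normalizing gives (9). ∎

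**Proof of Theorem 2(I).** Under normal noise, keep the observations with $X\in\mathbb B_3$. They satisfy (9) with $\varepsilon=0$. Under isotropic noise, use Lemma 2. In both cases a constant fraction of the sample is kept, except with exponentially small probability. Given their number, the kept pairs are i.i.d., so Lemma 1 applies. ∎

### C.3 Proof of Theorem 3

**Charts.** By compactness, choose finitely many $T_l\in\mathcal T$, with thresholds $\eta^{(l)}$ from Lemma 1, such that each plane of $\mathcal T$ is within angle $\eta^{(l)}/30$ of some $T_l$. Let $\eta_*=\min_l\eta^{(l)}$, and let $\lambda>0$ be a small constant.

Suppose $x\in\mathcal M$, $|o-x|\le\lambda\eta_*/10$, and $\angle(T_x\mathcal M,T_l)\le\eta^{(l)}/10$. By (A1) and the inverse function theorem, the part of $(\mathcal M-o)/\lambda$ in the cylinder $\mathbb B_4\times\{|y|\le2\}$ over $T_l$ is the graph of a function $F$.

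The slope of $F$ is at most $\eta^{(l)}/8$, its values are at most $\eta^{(l)}$, and its higher derivatives are $O(\lambda)$. By (A2), the rank conditions hold, so $F\in\mathcal F(T_l,\eta^{(l)})$. By (A3), the graph has mass bounded below and $|\nabla\log\rho|=O(\lambda)$. So Lemmas 2 and 1 apply, with noise level $\sigma/\lambda$.

**Finding the charts.** Only constant accuracy is needed, and we use half of the sample. Fix a small constant $\gamma\ll\lambda\eta_*$.

For small $\sigma$, a ball of radius $\gamma$ centered within $\gamma/2$ of $\mathcal M$ has probability at least $2\kappa\gamma^m$, for a constant $\kappa>0$. One centered farther than $2\gamma$ from $\mathcal M$ has probability at most $\mathbb P(|\xi|>\gamma)\le\kappa\gamma^m/2$. Retain the observations whose $\gamma$-ball has empirical mass at least $\kappa\gamma^m$. By uniform convergence over balls, the retained set is within Hausdorff distance $2\gamma$ of $\mathcal M$, except with exponentially small probability.

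Take a maximal $\lambda/4$-separated set of retained points as centers. Their number is bounded, since (A3) bounds the volume. Let $o$ be a center and $x$ a nearest point of $\mathcal M$. The retained points within $\sqrt\gamma$ of $o$ lie within $O(\gamma)$ of $o+T_x\mathcal M$, and they are $O(\gamma)$-dense in its disc of radius $\sqrt\gamma/2$. A plane through $o$ that fits them within $O(\gamma)$ thus makes an angle $O(\sqrt\gamma)$ with $T_x\mathcal M$.

Find such a plane by searching a fixed finite net, and choose $l$ with $T_l$ within angle $\eta^{(l)}/15$ of it. For small $\gamma$, this choice exists and $(o,T_l)$ is a chart as above.

**Fitting.** Apply Lemma 1 in each chart to the second half of the sample. Let $\widehat{\mathcal M}$ be the union of the estimated graphs over $\mathbb B_1$, scaled back. The true graphs over $\mathbb B_1$ cover $\mathcal M$, so a union bound proves the theorem. ∎

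## D Proof of Theorem 2(II)

**Deformations.** Let $I$ be a cut attaining (1). Choose a unit vector $v\in N$ with $B_av=0$ for all $a\notin I$. Let $S\subseteq T$ be the orthogonal complement of $\sum_{a\in I}Z_a$, and let $P$ be the orthogonal projection onto $S$. Then $\dim S=s$. For any $g:S\to\mathbb R$ whose derivatives of orders $0,\dots,\beta$ are bounded by $\eta$, put
$$F_g(x)=g(Px)\,v.$$

If $a\notin I$, the map $x\mapsto\pi_a(x+F_g(x))$ takes values in $\pi_aT$. If $a\in I$, it is invariant under translation by $Z_a$. In both cases its rank is at most $p_a$. By (2) the rank is also at least $p_a$, since $\mathrm{id}+Q_a\nabla F_g$ is invertible. Hence $F_g\in\mathcal F(T,\eta)$.

For small $h$, choose $M\asymp h^{-s}$ bumps $g_1,\dots,g_M$ of radius $h$ and height $\kappa_1h^\beta$, with disjoint supports and centers in $S\cap\mathbb B_1$. For a small constant $\kappa_1$, all their signed sums are admissible. Each slab $P^{-1}(\operatorname{supp}g_k)$ has probability at most $Ch^s$. We reveal the latent points $x_i$ to the estimator, which can only help it.

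**The first term.** Let $g=\sum_k\pm g_k$ with independent uniform signs. Choose $h$ with $Ch^s=\log n/(4n)$. Each slab contains no sample with probability at least $n^{-1/2}$, and these events are pairwise negatively correlated.

Since $Mn^{-1/2}\to\infty$, Chebyshev's inequality shows that at least two slabs are empty with probability tending to $1$. Given the data, their signs remain independent and uniform. An error below $\kappa_1h^\beta$ would identify both signs, so it has probability at most $1/4+o(1)$. This gives the lower bound $\kappa(\log n/n)^{\beta/s}$.

**The second term.** For $\sigma>0$, take $h=\kappa_2(\sigma^2\log n/n)^{1/(2\beta+s)}$. The alternatives $F_{g_k}$ are $\kappa_1h^\beta$-separated on $\mathbb B_1$. Under either kind of noise, the Kullback–Leibler divergence of the sample under $F_{g_k}$ from that under $F=0$ is
$$\frac{n\,\mathbb E\,g_k(Px)^2}{2\sigma^2}\le\frac{Cnh^{2\beta+s}}{\sigma^2}=C\kappa_2^{2\beta+s}\log n.$$
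Since $\sigma\le1$, we have $\log M\ge\frac{s}{2(2\beta+s)}\log n$ for large $n$. For small $\kappa_2$, Fano's inequality gives error at least $\kappa_1h^\beta/2$ with probability at least $1/2$.

The larger of the two terms is at least $\psi_s/2$, which completes the proof. ∎

## E Computing the Cut Dimension

**Proof of Proposition 1.** Supersets of cuts are cuts, and $m-\dim\sum_{a\in I}Z_a$ does not increase as $I$ grows. It equals $m$ for $I=\varnothing$ and $p_a$ for $I=\{a\}$. For $I=\{a,b\}$ it equals $p_a+p_b-p_{ab}$, because $\dim(Z_a\cap Z_b)=m-p_{ab}$. All three claims follow. ∎

**Proof of Proposition 2.** By nondegeneracy, any $p\times p$ block determines the $p$ rows through it, and these rows determine every column. So $\dim T\le p^2$.

Suppose equality holds. Then restriction to any $p\times p$ block is an isomorphism from $T$ onto $\mathbb R^{p\times p}$. In particular, each view maps $T$ onto its assigned subspace.

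Remove one row constraint. The remaining solutions are still determined by a block that avoids this row. They form a space of dimension at most $p^2$, which must be $T$. The same holds for a column, so no single view is a cut.

Any two views meet a common block. Hence $p_{ab}=2p$ for two rows or two columns, and $p_{ab}\ge2p-1$ for a row and a column. Proposition 1(iii) gives $s\le1$.

Conversely, the unit array $E_{ij}$ is not in $T$, but it satisfies every constraint except those of row $i$ and column $j$. These two views form a cut. Both read the entry $(i,j)$, which is a nonzero linear function on $T$. So $s\ge1$. ∎

**The tori (7).** The first $p\times p$ block determines $\Theta$, so (7) is an embedding. Its tangent space comes from the space of arrays $(u_i^\top\dot\Theta v_j)$, which satisfies Proposition 2, by multiplying each pixel by $\gamma_{ij}'\ne0$. After one view is removed, another still confines each pixel to the line $\mathbb R\gamma_{ij}'$. The preceding proof applies and gives $s=1$.

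For the lower bound, take $\Theta$ uniform, let all the curves be unit circles, and perturb the radius of $\gamma_{11}$ by the bumps of Appendix D with $s=1$. These tori satisfy Assumption 1 with common parameters. Projection onto pixel $(1,1)$ does not increase Hausdorff distances. Both arguments of Appendix D then apply and give a Hausdorff error of at least $\kappa\psi_1$.

**Proof of Proposition 3.** Here $T=\bigoplus_kT_k$, where $T_k=\{AV_k^\top+U_kB^\top\}$. Work in one frequency and drop the index on $U$ and $V$.

For a set $R$ of $r+1$ rows, let $\alpha_R$ span the vectors in $\ker U^\top$ supported on $R$. Its support is all of $R$, and these vectors together span $\ker U^\top$. Define $\alpha'_S$ in the same way from $V$, for a set $S$ of $r+1$ columns. In this frequency, the view $(R,S)$ imposes the equation $\alpha_R^\top X\alpha'_S=0$. All these equations together define $T_k$.

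Let $I$ be a cut. In some frequency there is $X\notin T_k$ such that $I$ contains every $(R,S)$ with $\alpha_R^\top X\alpha'_S\ne0$. Fix such a pair, and add one row to $R$ to form $R^+$.

The $r+2$ vectors $\alpha_{R^+\setminus\{i\}}$ lie in a plane and are pairwise nonproportional. Since $\alpha_R$ is not orthogonal to $X\alpha'_S$, at most one of them is. So at most one row belongs to all views of $I$, and likewise at most one column. Call them $i_0$ and $j_0$, choosing arbitrarily if there is none.

Each other row or column is missed by some view of $I$. Therefore, in every frequency, $\sum_{a\in I}Z_a$ contains all $AV^\top+UB^\top$ in which row $i_0$ of $A$ and row $j_0$ of $B$ vanish.

We claim that these matrices are all the elements of $T_k$ with zero entry at $(i_0,j_0)$. Given such an element, let $a,u$ be row $i_0$ of $A,U$, and let $b,v$ be row $j_0$ of $B,V$, all written as column vectors. Then $a^\top v+u^\top b=0$ and $u,v\ne0$. So there is a matrix $\Xi$ with $u^\top\Xi=a^\top$ and $\Xi v=-b$. Replacing $(A,B)$ by $(A-U\Xi,\,B+V\Xi^\top)$ leaves the element unchanged and clears both rows. This proves the claim.

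Thus $\sum_{a\in I}Z_a$ has codimension at most one in each frequency, and $s\le c$.

Conversely, the views containing tube $(1,1)$ form a cut, because $E_{11}\notin T_k$. Each of them reads the $c$ entries of this tube, which are independent linear functions on $T$. So $s\ge c$. ∎
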